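\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\begin{document}
\mainmatter

\title{The Minimax Regret of Bandits with an Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A learner repeatedly chooses an edge of a graph, sees a noisy difference between the values of its two endpoints, and pays for their suboptimality. Di Castro, Gentile and Mannor introduced this feedback model and left regret minimization open. We determine the minimax regret up to universal constants, for every connected graph and every horizon. With $n$ nodes and $T$ rounds it is of order $\min\{T,\sqrt{nT}+(\kappa T^2)^{1/3}\}$. Here $\kappa$ is the total conductance needed, in the worst case, to bring an independent set of nodes within unit effective resistance of one another. The same formula holds for weak regret, with independent sets replaced by sets of nodes at mutual distance at least three. The result extends to Bradley--Terry and Thurstone comparisons and, up to a factor $(\log n)^{1/3}$, to adversarial rewards.
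\end{abstract}

\section{Introduction}

Each node of a known graph carries an unknown value. The values can be probed only through the edges: pulling an edge returns a noisy measurement of the difference between its endpoints. Di Castro, Gentile and Mannor \cite{dgm11} proposed this model for systems that learn from user preferences but may show only certain pairs of items together. They bounded the number of pulls needed to find a nearly optimal node.

A live system also pays for what it shows while it learns, and here the graph matters in a new way. Two good items that are adjacent can be compared at almost no loss. Two good items that are far apart can be compared only by showing the items between them, which may be poor. The first open problem in \cite{dgm11} is to formulate and solve the regret version of the model, and another is to prove lower bounds that depend on the topology.

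We solve the regret problem for the two usual losses of dueling bandits. Under \emph{average regret} a round costs the mean suboptimality of the two nodes shown, and under \emph{weak regret} it costs the smaller of the two. In both cases, on every connected graph with $n\ge3$ nodes and for every horizon $T$, the minimax regret is within universal constant factors of
\[
\min\Big\{T,\ \sqrt{nT}+\kappa^{1/3}T^{2/3}\Big\}.
\]
To define $\kappa$, take a set of nodes and ask for the least total conductance that must be placed on the edges so that all effective resistances within the set are at most one. For average regret, $\kappa$ is the maximum of this quantity over independent sets. For weak regret the maximum is over sets with mutual distances at least three. For instance, $\kappa$ is $0$ on a complete graph, of order $n$ on a binary tree, $n\log n$ on a two-dimensional torus, and $n^2$ on a line.

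The upper bound has two parts. The first groups the plausible nodes into random clusters. Comparisons inside a cluster are cheap, and only the cluster centers, which are well separated, have to be compared through the rest of the graph. The second part carries out this expensive comparison without a union bound over the centers. Median elimination \cite{emm06} does not achieve this, since discarding half of the candidates need not make the rest cheaper to compare. Instead we keep all estimates and repair them locally around the current leader. The analysis rests on a dimension-free covering bound for truncated electrical potentials.

\medskip
\noindent{\bf Related work. }
Regret with pairwise feedback, in both a strong and a weak form, was studied by Yue et al.\ \cite{ybkj12}. The case where preferences are linear in an underlying utility is treated in \cite{akj14}, and its adversarial version in \cite{guc15}. All pairs can be compared in these works, and the minimax rate in $T$ is $\sqrt T$. Our formula shows that deleting a single edge already changes the average regret to order $T^{2/3}$ for large $T$.

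Our problem is a partial monitoring game, and the exponents $1/2$ and $2/3$ are familiar from the classification of such games \cite{bfprs14}. The closest regret bounds we know of are those of Kirschner, Lattimore and Krause \cite{klk23} for linear partial monitoring, which cover dueling feedback on a graph. The decision-estimation coefficient \cite{fgh23} gives general upper and lower bounds in variational form, with a gap that grows with the size of the problem. These theories do not give the sharp dependence on the graph. Our result is closer in spirit to that of Alon et al.\ \cite{acdk15}, who express the regret for feedback graphs through graph parameters, up to logarithmic factors. In their model the graph reveals rewards themselves, so errors do not accumulate along paths.

Effective resistance is known to govern estimation from a fixed set of comparisons \cite{hos19} (see also \cite{sbbprw16}), and the optimization of conductances is studied in \cite{gbs08}. Finding a good node is a pure exploration problem with linear structure. General bounds for such problems involve a Gaussian width \cite{kjkj20}, which is unavoidable for fixed designs in linear bandits \cite{mxj26}. Already on a star this width costs a factor $\log n$, and Sections~\ref{s:cover} and~\ref{s:select} are there to avoid it.

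\medskip
\noindent{\bf Content of the paper. }
Section~\ref{s:model} gives the model and states the main theorem. Section~\ref{s:lower} proves the lower bound. The upper bound takes three steps: the covering lemma in Section~\ref{s:cover}, selection among given nodes in Section~\ref{s:select}, and the regret algorithm in Section~\ref{s:regret}. Section~\ref{s:examples} evaluates the rate on specific topologies. Section~\ref{s:ext} treats nonlinear links and adversarial rewards, and Section~\ref{s:disc} lists what remains open.

\section{Model and Preliminaries}\label{s:model}

We recall one fact about ordinary bandits, define the graphical problem and its complexity measure, and collect the inequalities we use. The letters $c$ and $C$ denote positive universal constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{The Multi-Armed Bandit Problem}

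\begin{lemma}[MOSS \cite{ab09}]\label{l:moss}
For $k$ arms with i.i.d.\ rewards in $[-2,2]$ and a horizon $N\ge k$, there is a policy whose expected regret against the best mean is at most $C\sqrt{kN}$.
\end{lemma}
Consequently, the arm played in a uniformly random round has expected suboptimality at most $C\sqrt{k/N}$.

\subsection{The Graphical Bandit Problem and Its Regret}

Let $G=(V,E)$ be a known connected graph with $n\ge3$ nodes, and let $r\in[0,1]^V$ be unknown. Put $\Delta_v=\max_u r_u-r_v$. Orient the edges arbitrarily and write $\nabla_e f=f(j)-f(i)$ for $e=(i,j)$. Pulling $e$ returns an independent draw from a fixed distribution on $[-1,1]$ with mean $\nabla_e r$.

In each of $T$ rounds the learner either pulls an edge $(i,j)$ or, as is customary for dueling bandits, plays a \emph{loop} $(i,i)$ and observes nothing. The two losses are
\[
\lambda_1(i,j)=\tfrac12(\Delta_i+\Delta_j),\qquad
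\lambda_2(i,j)=\min\{\Delta_i,\Delta_j\}.
\]
The strong loss $\max\{\Delta_i,\Delta_j\}$ is within a factor two of $\lambda_1$. For $\lambda_2$ loops can be dispensed with, since any edge at $i$ costs no more than $(i,i)$. For $d\in\{1,2\}$ the minimax regret is
\[
\Reg_d(G,T)=\inf\ \sup\ \E\sum_{t=1}^T\lambda_d(i_t,j_t).
\]
The infimum is over learners, and the supremum is over $r$ and the edge distributions.

A set of nodes is \emph{$d$-separated} if its members are at graph distance greater than $d$ from one another. The index $d$ is chosen so that the following holds:
\begin{equation}\label{e:cheap}
\begin{gathered}
\text{if $u$ and $v$ are at distance at most $d$, then every edge $e$}\\
\text{on a shortest path between them has }\lambda_d(e)\le\max\{\Delta_u,\Delta_v\}.
\end{gathered}
\end{equation}

\subsection{Designs and Effective Resistance}

A \emph{design} is a vector $w\in[0,\infty)^E$, which we read both as sample sizes and as conductances. Write
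\[
|w|=\sum_e w_e,\qquad \ip fh_w=\sum_e w_e\,\nabla_e f\,\nabla_e h,\qquad \|f\|_w^2=\ip ff_w .
\]
The effective resistance between distinct nodes is given by
\[
1/R_w(u,v)=\min\big\{\|f\|_w^2:\ f:V\to[0,1],\ f(u)=1,\ f(v)=0\big\}.
\]
It satisfies the triangle inequality, is nonincreasing in $w$, and scales as $R_{tw}=R_w/t$. When it is finite, $(f(u)-f(v))^2\le R_w(u,v)\|f\|_w^2$ for all $f$. We refer to \cite{lp16} for these and other standard facts on networks. Define
\begin{align*}
\rho(I)&=\min\{|w|:\ R_w(u,v)\le1\text{ for all distinct }u,v\in I\},\\
\kappa_d&=\max\{\rho(I):\ I\subseteq V\text{ is $d$-separated}\}.
\end{align*}
If $|I|\le1$ then $\rho(I)=0$. Otherwise each node of $I$ needs weighted degree at least one, so $\rho(I)\ge|I|/2$.

\begin{theorem}\label{t:main}
For every connected graph $G$ with $n\ge3$ nodes, every $T\ge1$ and $d\in\{1,2\}$,
\[
\Reg_d(G,T)\ \asymp\ \min\Big\{T,\ \sqrt{nT}+(\kappa_dT^2)^{1/3}\Big\}.
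\]
\end{theorem}
The two directions are Propositions~\ref{p:lower} and~\ref{p:upper}. When $d$ is fixed we write $\kappa$ for $\kappa_d$.

Sample sizes have to be integers, and the next lemma shows that this costs little.

\begin{lemma}\label{l:round}
For every design $w$ and every $N\ge1$ there is an integer design $\bar w$ with $|\bar w|\le9N|w|+4n$ and $R_{\bar w}\le R_w/N$.
\end{lemma}
\begin{proof}
By \cite{bss12} there is a design $w'$ supported on at most $4n$ edges such that $\|f\|_w^2\le\|f\|_{w'}^2\le9\|f\|_w^2$ for all $f$. Summing over indicators of single nodes gives $|w'|\le9|w|$. Take $\bar w=\lceil Nw'\rceil$. \qed
\end{proof}

Given a design and a root $o$, we restrict attention to the nodes joined to $o$ by edges of positive weight. The \emph{potential} of a node $u$ is the unique function $\varphi_u$ with $\varphi_u(o)=0$ and
\begin{equation}\label{e:pot}
\ip{\varphi_u}{f}_w=f(u)-f(o)\qquad\text{for all }f .
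\end{equation}
It is harmonic outside $\{u,o\}$. It satisfies $\varphi_u(v)=\ip{\varphi_u}{\varphi_v}_w$ and $0\le\varphi_u\le\varphi_u(u)=R_w(u,o)$. Also $\varphi_o=0$ and $\|\varphi_u-\varphi_v\|_w^2=R_w(u,v)$.

\subsection{Large Deviations and Change of Measure}

A centered variable $X$ has \emph{variance proxy} $s^2$ if $\E e^{\theta X}\le e^{\theta^2s^2/2}$ for all real $\theta$. Suppose that $w$ is an integer design and that each edge $e$ is pulled $Nw_e$ times, with empirical mean $\hat E_e$. By Hoeffding's lemma,
\begin{equation}\label{e:hoeff}
\sum_e w_e(\nabla_ef)\hat E_e-\ip fr_w
\quad\text{has variance proxy}\quad \|f\|_w^2/N .
\end{equation}
The next lemma is a special case of the tail form of Dudley's inequality \cite[Section 8.1]{v18}.

\begin{lemma}\label{l:dudley}
Let $\Psi$ be a subset of the Euclidean ball of radius $\sigma$ that contains $0$. Suppose that for each $\delta\in(0,1]$ it is covered by $(C/\delta)^{12}$ balls of radius $\delta\sigma$. Let $\zeta$ be a random linear functional such that $\zeta(f)$ has variance proxy $\beta^2\|f\|^2$ for all $f$. Then $\E\sup_{f\in\Psi}|\zeta(f)|^8\le(C\beta\sigma)^8$.
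\end{lemma}

\begin{lemma}\label{l:change}
Let $r,r'\in[\frac14,\frac34]^V$, and let all observations take values $\pm1$. Fix a learner, and let $w_e$ be its expected number of pulls of $e$ under $r$. Every $[0,1]$-valued function $X$ of the history satisfies $\E_{r'}X\ge\E_rX-\|r'-r\|_w$.
\end{lemma}
\begin{proof}
Two $\pm1$ variables with means $\mu,\mu'\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(\mu-\mu')^2$. By the chain rule, the two laws of the history have relative entropy at most $\frac43\|r'-r\|_w^2$. Now apply Pinsker's inequality. \qed
\end{proof}

\section{Topology and regret lower bounds}\label{s:lower}

The hard instance makes the nodes of a separated set equally good and all other nodes poor. A learner with small regret on it must leave two of the good nodes at large effective resistance. It then cannot notice a slight tilt between them.

\begin{proposition}\label{p:lower}
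$\Reg_d(G,T)\ge c\min\{T,\sqrt{nT}+(\kappa_dT^2)^{1/3}\}$, even with $\pm1$ observations.
\end{proposition}
\begin{proof}
Fix a learner. It suffices to obtain the two terms separately.

For the first term take $r\equiv\frac12$. Some node $u$ is touched by the learner's action in at most $2T/n\le2T/3$ rounds in expectation. Raise its reward by $\epsilon=\frac19\min\{1,\sqrt{n/T}\}$ to get $r'$. Then $\|r'-r\|_w\le\epsilon\sqrt{2T/n}\le\frac16$. By Lemma~\ref{l:change}, under $r'$ the expected fraction of rounds that avoid $u$ is at least $\frac16$. Each of them costs $\epsilon$, so the regret is at least $c\min\{T,\sqrt{nT}\}$.

For the second term assume $\kappa>0$, and let $I$ be $d$-separated with $\rho(I)=\kappa$. Let $r$ equal $\frac12$ on $I$ and $\frac14$ elsewhere. Let $Q$ be the regret under $r$, and $w$ the vector of expected numbers of pulls. If $d=2$, call the edges that touch $I$ \emph{free}. If $d=1$, no edge is free. Every other edge is \emph{costly} and has loss at least $\frac18$, so the costly edges have total weight at most $8Q$. We claim that there are $u,v\in I$ and $f:V\to[0,1]$ with
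\begin{equation}\label{e:tilt}
f(u)=1,\qquad f(v)=0,\qquad \|f\|_w^2\le72Q/\kappa .
\end{equation}

By scaling and the definition of $\rho$, every design $w'$ admits $u,v\in I$ and $f':V\to[0,1]$ with $f'(u)=1$, $f'(v)=0$ and $\|f'\|_{w'}^2\le|w'|/\kappa$. For $d=1$, taking $w'=w$ proves the claim.

For $d=2$, each node has at most one neighbor in $I$. Let $w'$ agree with $w$ on costly edges. On a free edge $\{a,y\}$ with $a\in I$, let $w'$ be the total weight of the costly edges at $y$. Then $|w'|\le24Q$. Take $f'$ as above. Put $f(y)=f'(a)$ if $y$ has a neighbor $a\in I$, and $f(y)=f'(y)$ otherwise. The gradient of $f$ vanishes on free edges. On a costly edge $e=\{y,z\}$,
\[
(\nabla_ef)^2\le3\big[(\nabla_ef')^2+(f(y)-f'(y))^2+(f(z)-f'(z))^2\big].
\]
Multiplying by $w_e$ and summing gives $\|f\|_w^2\le3\|f'\|_{w'}^2$, which proves \eqref{e:tilt}.

Now let $\epsilon=\frac14\min\{1,(\kappa/T)^{1/3}\}$, and consider $r^+=r+\epsilon f$ and $r^-=r+\epsilon(1-f)$. For a node of $I$, the gaps in these two instances add up to $\epsilon$. For any other node, both gaps are at least $\frac14\ge\epsilon$. An action contains at most one node of $I$, so its losses $\lambda^\pm$ in the two instances satisfy
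\[
\min\{\lambda^+,\epsilon\}+\min\{\lambda^-,\epsilon\}\ge\epsilon .
\]
Hence one of the variables $X^\pm=(\epsilon T)^{-1}\sum_t\min\{\lambda^\pm(i_t,j_t),\epsilon\}$ has mean at least $\frac12$ under $r$. If $Q\le\kappa/(1152\epsilon^2)$, then \eqref{e:tilt} gives $\|r^\pm-r\|_w\le\frac14$. By Lemma~\ref{l:change}, the regret in the corresponding instance is then at least $\epsilon T/4$. Both $\kappa/\epsilon^2$ and $\epsilon T$ are at least $c\min\{T,(\kappa T^2)^{1/3}\}$, so one of $r,r^+,r^-$ gives the claimed regret. \qed
\end{proof}

\section{Truncated potentials and their covering numbers}\label{s:cover}

Fix a design with a root $o$, and drop the subscript $w$. Let $S$ be a set of \emph{targets} with $R(u,o)\le\sigma^2$ for all $u\in S$. The potentials of the targets can be mutually orthogonal, as they are on a star. Estimating all the values $\ip{\varphi_u}{r}$ at once then costs a factor $\log|S|$. We show that the situation changes if every potential is cut off at the height it has at one fixed node. For a node $x$, let
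\[
\psi_{u,s}=\min\{\varphi_u,s\},\qquad
\Psi_x=\{\psi_{u,s}:\ u\in S,\ 0\le s\le\varphi_u(x)\}.
\]
This set contains $0$ and lies in the ball of radius $\sigma$.

\begin{lemma}\label{l:cover}
For every node $x$ and every $\delta\in(0,1]$, the set $\Psi_x$ is covered by $(C/\delta)^{12}$ balls of radius $\delta\sigma$.
\end{lemma}
\begin{proof}
Rescale the conductances so that $\sigma=1$. We will prove the following claim.

\smallskip
\noindent\emph{Claim. Let $0<s\le1$, and let $A$ be a set of $k\ge1$ targets with $\varphi_u(x)\ge s$ for all $u\in A$. Then there are distinct $u\in A$ and $v\in A\cup\{o\}$ with $\|\psi_{u,s}-\psi_{v,s}\|^2\le10k^{-1/5}$.}

\smallskip
To see that this suffices, fix $s$. Among the functions of $\Psi_x$ at level $s$, together with $0$, take a maximal family that contains $0$ and has mutual distances above $\delta/2$. By the claim it has at most $1+(40/\delta^2)^5$ members, and by maximality it is a $\delta/2$-net for that level. Next, for $s<s'$ the function $h=\psi_{u,s'}-\psi_{u,s}$ is a nondecreasing $1$-Lipschitz function of $\varphi_u$. Therefore
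\[
\|h\|^2\le\ip h{\varphi_u}=h(u)\le s'-s .
\]
Rounding $s$ down to a multiple of $\delta^2/4$ thus moves $\psi_{u,s}$ by at most $\delta/2$, and the lemma follows.

We prove the claim in four steps, writing $\psi_u$ for $\psi_{u,s}$.

\smallskip
\noindent\emph{Step 1: a measure on each level set.}
Subdivide the edges so that, for every $u\in A$, no edge joins a node with $\varphi_u>s$ to a node with $\varphi_u<s$. Splitting an edge into two edges in series with the same total resistance extends the potentials linearly, and leaves them unchanged on the old nodes. Restricting a function to the old nodes does not increase its norm. It is therefore enough to prove the claim in the subdivided network.

For $y\ne o$ let $\nu_u(y)=\sum_zw_{yz}(\psi_u(y)-\psi_u(z))$. If $\varphi_u(y)>s$, then $\psi_u$ is constant around $y$ and $\nu_u(y)=0$. If $\varphi_u(y)<s$, then $y\ne u$ and $\psi_u$ equals the harmonic function $\varphi_u$ around $y$, so again $\nu_u(y)=0$. If $\varphi_u(y)=s$, then $\nu_u(y)\ge0$. Summation by parts gives
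\[
\nu_u[f]:=\sum_{y\neq o}\nu_u(y)f(y)=\ip f{\psi_u}\qquad\text{whenever }f(o)=0 .
\]
On each edge the gradient of $\psi_u$ is either zero or that of $\varphi_u$. Hence
\[
\nu_u[\psi_u]=\|\psi_u\|^2=\ip{\psi_u}{\varphi_u}=\psi_u(u)=s .
\]
So $\nu_u$ is a probability measure on $\{\varphi_u=s\}$. It follows that
\begin{equation}\label{e:dist}
\tfrac12\|\psi_u-\psi_v\|^2\le\nu_u[(s-\varphi_v)_+]\qquad(u\in A,\ v\in A\cup\{o\}).
\end{equation}
Indeed, for $v\in A$ both sides equal $s-\nu_u[\psi_v]$, and for $v=o$ the inequality reads $s/2\le s$.

\smallskip
\noindent\emph{Step 2: smoothing.}
Let $\Gamma=(\varphi_u(v))_{u,v\in A}$, a positive definite matrix with diagonal entries at most one. Its inverse $\Lambda$ is the Laplacian of the network reduced to $A\cup\{o\}$ and grounded at $o$. Thus there are conductances $c_{uv}\ge0$ on $A\cup\{o\}$ with $\Lambda_{uv}=-c_{uv}$ for $u\ne v$ and
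\begin{equation}\label{e:degree}
\sum_{v\in A\cup\{o\},\,v\neq u}c_{uv}=\Lambda_{uu}\ge1/\Gamma_{uu}\ge1 .
\end{equation}
For $t>0$ put $P_t=(\mathrm{Id}+t\Lambda)^{-1}$. This matrix is symmetric, has nonnegative entries and row sums at most one, and satisfies $0\preceq P_t\preceq\mathrm{Id}$. All the matrices here commute, and
\begin{equation}\label{e:res}
\Gamma P_t=\Gamma-tP_t\succeq0,\qquad\text{so that}\qquad \tr P_t\le k/t .
\end{equation}

Let $a=k^{2/5}$ and $b=k^{3/5}$. Define $\tau_u=\sum_{z\in A}P_a(u,z)\varphi_z$ for $u\in A$, and $\tau_o=0$. By \eqref{e:res} we have $\tau_u\le\varphi_u$ on $A\cup\{o\}$. By the maximum principle this holds everywhere. In particular $\tau_u\le s$ on the support of $\nu_u$. From \eqref{e:dist},
\begin{equation}\label{e:split}
\tfrac12\|\psi_u-\psi_v\|^2\le\nu_u[s-\tau_u]+\nu_u\big[|\tau_u-\tau_v|\big]
\le D_u+\|\tau_u-\tau_v\|,
\end{equation}
where
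\[
D_u:=\nu_u[s-\tau_u]=s-\sum_{z\in A}P_a(u,z)\min\{\Gamma_{uz},s\}.
\]
In \eqref{e:split} we used $\nu_u[|h|]=\ip{|h|}{\psi_u}\le\|h\|\sqrt s$ for $h=\tau_u-\tau_v$. The formula for $D_u$ uses $\nu_u[\varphi_z]=\psi_u(z)$.

\smallskip
\noindent\emph{Step 3: $D_u$ is small on average.}
This is where the common node $x$ enters. Let $K=\Gamma P_b=\Gamma-bP_b$. It is positive semidefinite and entrywise at most $\Gamma$. Put $g_u=(s-K_{uu})_+\le1$.

Fix $\theta>0$, and suppose that $B=\{u\in A:g_u>\theta\}$ is nonempty. The function $\sum_{z\in B}\varphi_z$ is at least $|B|s$ at $x$. By the maximum principle it attains its maximum at some $u\in B$. For $z\in B$ we have $K_{uz}\le\sqrt{K_{uu}K_{zz}}\le s-\theta$, and therefore
\[
|B|s\le\sum_{z\in B}\big(K_{uz}+bP_b(u,z)\big)\le|B|(s-\theta)+b .
\]
Hence $|B|\le b/\theta$. Taking $\theta=\sqrt{b/k}$ gives $\sum_ug_u\le2\sqrt{bk}$.

Let $\pi_u$ be the row sums of $P_a$, so that
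\[
D_u=(1-\pi_u)s+\sum_zP_a(u,z)(s-\Gamma_{uz})_+ .
\]
We have $s\le g_u+K_{uu}$. Since $\frac12(K_{uu}+K_{zz})\ge K_{uz}$, we also have
\[
(s-\Gamma_{uz})_+\le(s-K_{uz})_+\le\tfrac12(g_u+g_z)+\tfrac12(K_{uu}+K_{zz})-K_{uz}.
\]
Substitute these two bounds, sum over $u$, and use the symmetry of $P_a$. The result is
\[
\sum_uD_u\le\sum_ug_u+\tr\big((\mathrm{Id}-P_a)K\big).
\]
By \eqref{e:res}, the trace equals $a\tr(P_aP_b)\le a\tr P_b\le ak/b$. Thus
\[
\frac1k\sum_uD_u\le2\sqrt{b/k}+a/b=3k^{-1/5}.
\]

\smallskip
\noindent\emph{Step 4: most $\tau_u$ have a close neighbor.}
The Gram matrix of $(\tau_u)_{u\in A}$ is $P_a\Gamma P_a$. Hence
\[
\sum_{\{u,v\}\subseteq A\cup\{o\}}c_{uv}\|\tau_u-\tau_v\|^2=\tr(\Lambda P_a\Gamma P_a)=\tr(P_a^2)\le k/a .
\]
For $u\in A$, let $v(u)\ne u$ minimize $\|\tau_u-\tau_v\|$ over $A\cup\{o\}$. By \eqref{e:degree}, $\sum_u\|\tau_u-\tau_{v(u)}\|^2\le2k/a$. So the average of $\|\tau_u-\tau_{v(u)}\|$ is at most $\sqrt2\,k^{-1/5}$. Averaging \eqref{e:split} with $v=v(u)$ shows that some $u$ has $\frac12\|\psi_u-\psi_{v(u)}\|^2\le5k^{-1/5}$, as claimed. \qed
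\end{proof}

\section{Network selection and its sample complexity}\label{s:select}

Keep the notation of the previous section, and assume now that $w$ is an integer design. Write $M=|w|$ and $\deg(x)=\sum_{e\ni x}w_e$. Pulling each edge $w_e$ times estimates any one target, relative to the root, to accuracy $\sigma$. We show that twice this budget is enough to select the best target to accuracy $C\sigma$.

For $j\ge0$, the \emph{level-$j$ batch} of an edge $e$ consists of $4^jw_e$ pulls. Different batches are disjoint, and each is pulled at most once. Let $\hat E^j_e$ be the empirical mean of the batch, and put
\[
Y^j(f)=\sum_ew_e(\nabla_ef)\hat E_e^j .
\]
For $j\ge1$, to \emph{open} a node $x\ne o$ at level $j$ is to obtain the batches of levels $j-1$ and $j$ on all edges at $x$. This takes at most $2\cdot4^j\deg(x)$ pulls.

Given the nodes opened so far, let $x_j(u)$ maximize $\varphi_u$ among the nodes that are not open at level $j$. The root is never opened, so this is well defined. Put $s_j(u)=\varphi_u(x_j(u))$. We estimate $r_u-r_o$ by
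\begin{equation}\label{e:est}
\hat r(u)=Y^0(\varphi_u)+\sum_{j\ge1}(Y^j-Y^{j-1})\big((\varphi_u-s_j(u))_+\big).
\end{equation}
The function $(\varphi_u-s_j(u))_+$ is supported on nodes that are open at level $j$. So the sum has finitely many nonzero terms, and it uses only batches already pulled. The telescoping form is borrowed from multilevel Monte Carlo \cite{g08}.

\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE integer design $w$, root $o$, targets $S$
\STATE Pull the level-$0$ batch of every edge
\FOR{$t=1,\ldots,M$}
\STATE Let $u_t$ be a target with the largest current estimate \eqref{e:est}
\STATE Draw a level $j\ge1$ with probability $2^{-j}$, and let $x=x_j(u_t)$
\STATE If $x\ne o$, open $x$ at level $j$ with probability $1/(2\cdot4^j\deg(x))$
\ENDFOR
\ENSURE $u_t$ for a uniformly random $t\in\{1,\ldots,M\}$
\end{algorithmic}
\caption{The Leader Refinement Algorithm\label{a:select}}
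\end{algorithm}

\begin{proposition}\label{p:select}
Suppose that $R_w(u,o)\le\sigma^2$ for all $u\in S$. Then Algorithm~\ref{a:select} makes at most $2|w|$ pulls in expectation, and its output $z$ satisfies $\E[\max_{u\in S}r_u-r_z]\le C\sigma$.
\end{proposition}
\begin{proof}
The first line makes $M$ pulls, and each iteration makes at most one in expectation.

For the analysis, imagine that all batches are drawn in advance. Let $\xi^j(f)=Y^j(f)-\ip fr$ and $\zeta^j=\xi^{j-1}-\xi^j$. By \eqref{e:hoeff}, $\xi^j(\varphi_u)\to0$ almost surely, so $\xi^0(\varphi_u)=\sum_{j\ge1}\zeta^j(\varphi_u)$. Together with \eqref{e:pot} and \eqref{e:est}, this shows that at all times
\begin{equation}\label{e:err}
\hat r(u)-(r_u-r_o)=\sum_{j\ge1}\zeta^j(\psi_{u,s_j(u)}).
\end{equation}
Define $W^j_x=\sup_{f\in\Psi_x}|\zeta^j(f)|$. These variables depend on the batches only, and $W_o^j=0$. The variable $\zeta^j(f)$ has variance proxy $5\cdot4^{-j}\|f\|^2$. Lemmas~\ref{l:dudley} and~\ref{l:cover} therefore give
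\begin{equation}\label{e:mom}
\E(W_x^j)^8\le(C\sigma2^{-j})^8 .
\end{equation}

The function $\psi_{u,s_j(u)}$ belongs both to $\Psi_{x_j(u)}$ and to $\Psi_u$. We use the first fact for the leader $u_t$ and the second for a fixed best target $u^*$. Let $x_{j,t}$ be the node $x_j(u_t)$ in iteration $t$, before any opening in that iteration. Since $\hat r(u_t)\ge\hat r(u^*)$, equation \eqref{e:err} gives
\begin{equation}\label{e:leader}
r_{u^*}-r_{u_t}\le\sum_{j\ge1}W^j_{u^*}+\sum_{j\ge1}W^j_{x_{j,t}} .
\end{equation}
By \eqref{e:mom}, the first sum has expectation at most $C\sigma$.

For the second sum, fix $j$ and $x\ne o$, and condition on the batches. In every iteration with $x_{j,t}=x$, the node $x$ is opened at level $j$ with probability $1/(2\cdot8^j\deg(x))$. Once this happens, $x_{j,t}=x$ never holds again. So the conditional expected number of such iterations is at most $2\cdot8^j\deg(x)$. Now use $W\le\eta+W^8/\eta^7$ with $\eta=\sigma2^{-j/2}$, and recall that $\sum_x\deg(x)=2M$:
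\begin{align*}
\frac1M\,\E\sum_{t=1}^MW^j_{x_{j,t}}
&\le\eta+\frac1M\sum_{x\neq o}2\cdot8^j\deg(x)\,\frac{\E(W_x^j)^8}{\eta^7}\\
&\le\sigma2^{-j/2}+C\sigma2^{-3j/2}.
\end{align*}
Summing over $j$ and averaging \eqref{e:leader} over $t$ completes the proof. \qed
\end{proof}

The proof takes no union bound over targets. An overestimated leader always points to a node whose own noise variable is large. Such nodes carry a small share of the total weight, so opening all of them is affordable.

\section{Network Regret}\label{s:regret}

Algorithm~\ref{a:regret} works in phases of increasing accuracy and discards nodes that look worse than a reference node, in the manner of \cite{emm06}. Its clusters are formed by the random pivot rule of Ailon, Charikar and Newman \cite{acn08}. The randomness matters: it prevents a poor node that has survived by chance from serving, on average, as the center of many others.

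\begin{algorithm}[h]
\begin{algorithmic}[1]
\REQUIRE graph $G$, $d\in\{1,2\}$, number of phases $L$; initially $S_1=V$
\FOR{$\ell=1,\ldots,L$, with $\epsilon_\ell=2^{-\ell}$ and $h_\ell=L-\ell+1$}
\STATE \emph{Cluster.} While $S_\ell$ has unassigned nodes, choose one uniformly at random as a center, and assign to it all unassigned nodes of $S_\ell$ within distance $d$ in $G$, itself included. Let $I$ be the set of centers, $c(v)$ the center of $v$, and $Q_v$ a shortest path from $c(v)$ to $v$.
\STATE \emph{Local winners.} In each cluster, of size $k$ say, run MOSS for $k4^\ell$ steps. Playing arm $v$ means pulling each edge of $Q_v$ once and adding the signed observations. The winner is the arm played in a uniformly random step.
\STATE \emph{Reference.} If $|I|=1$, let $z_\ell$ be the only winner. Otherwise take a design that attains $\rho(I)$, add unit weight along $Q_v$ for each winner $v$, and round it by Lemma~\ref{l:round} with $N=4^\ell$ to get $\bar w$. Let $z_\ell$ be the output of Algorithm~\ref{a:select} on $\bar w$, with a center as root and the winners as targets.
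\STATE \emph{Estimate.} With fresh samples, pull each path $Q_v$ $h_\ell4^\ell$ times. If $|I|\ge2$, also pull each edge $h_\ell\bar w_e$ times. Form the estimates $\hat D_v$ in \eqref{e:Dhat}.
\STATE \emph{Eliminate.} $S_{\ell+1}=\{v\in S_\ell:\hat D_v\ge-4\epsilon_\ell\}$
\ENDFOR
\STATE Play the loop at $z_L$ in all remaining rounds
\end{algorithmic}
\caption{The Cluster Elimination Algorithm\label{a:regret}}
\end{algorithm}

In the estimation step, let $\hat Q_v$ be the empirical mean along $Q_v$, and let $\hat E_e$ be the empirical mean of the further $h_\ell\bar w_e$ pulls of $e$. With $z=z_\ell$ and the potentials of $\bar w$, set
\begin{equation}\label{e:Dhat}
\hat D_v=\hat Q_v-\hat Q_z+\sum_e\bar w_e\,\nabla_e(\varphi_{c(v)}-\varphi_{c(z)})\,\hat E_e .
\end{equation}
The last term is omitted when $|I|=1$, and an empty path contributes zero. The run is cut off after $T$ rounds if it has not finished by then.

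\begin{proposition}\label{p:upper}
Let $\epsilon=\sqrt{n/T}+(\kappa_d/T)^{1/3}$. If $\epsilon<1$, then Algorithm~\ref{a:regret} with $L=\lceil\log_2(1/\epsilon)\rceil$ has regret at most $C\epsilon T$. Hence
\[
\Reg_d(G,T)\le C\min\{T,\sqrt{nT}+(\kappa_dT^2)^{1/3}\}.
\]
\end{proposition}
\begin{proof}
The regret is always at most $T$, which covers the case $\epsilon\ge1$. Since losses are nonnegative, it is enough to bound the expected loss of all $L$ phases run to completion, plus $T\,\E\Delta_{z_L}$. Let $b_\ell=\min_{v\in S_\ell}\Delta_v$, so that $b_1=0$.

\smallskip
\noindent\emph{The reference is good.}
The set $I$ is $d$-separated. If $|I|\ge2$, the design before rounding has weight at most $\rho(I)+2|I|\le5\rho(I)\le5\kappa$. Therefore
\begin{equation}\label{e:size}
|\bar w|\le C(\kappa4^\ell+n).
\end{equation}
Under $\bar w$ any two centers are within resistance $\epsilon_\ell^2$, and each winner is within resistance $3\epsilon_\ell^2$ of the root. Arm $v$ has mean $r_v-r_{c(v)}$. By Lemma~\ref{l:moss}, the winner of the cluster containing a best node of $S_\ell$ is worse than that node by at most $C\epsilon_\ell$ in expectation. Proposition~\ref{p:select} then gives
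\begin{equation}\label{e:ref}
\E[\Delta_{z_\ell}-b_\ell]\le C\epsilon_\ell .
\end{equation}

\smallskip
\noindent\emph{A good node survives.}
Condition on everything before the estimation step. By \eqref{e:pot} and \eqref{e:hoeff}, the error $\hat D_v-(r_v-r_{z_\ell})$ has variance proxy $5\epsilon_\ell^2/h_\ell$. A fixed best node of $S_\ell$ is therefore eliminated with probability at most $e^{-1.6h_\ell}\le4^{-h_\ell}$. The reference always survives, because $\hat D_{z_\ell}=0$. By \eqref{e:ref},
\[
\E[b_{\ell+1}-b_\ell]\le4^{-h_\ell}\,\E[\Delta_{z_\ell}-b_\ell]\le C\epsilon_L2^{-(L-\ell)} .
\]
Summing gives $\E b_\ell\le C\epsilon_L$ for all $\ell$, and so $\E\Delta_{z_\ell}\le C\epsilon_\ell$.

\smallskip
\noindent\emph{The survivors are good on average.}
If $v\in S_{\ell+1}$, then
\[
\Delta_v\le\Delta_{z_\ell}+4\epsilon_\ell+|\hat D_v-(r_v-r_{z_\ell})| .
\]
Sum the right-hand side over $v\in S_\ell$ and take expectations. This yields
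\begin{equation}\label{e:avg}
\E\sum_{v\in S_\ell}\Delta_v\le Cn\epsilon_\ell
\end{equation}
for $\ell\ge2$. For $\ell=1$ the bound is trivial.

\smallskip
\noindent\emph{So are their centers.}
Condition on $S_\ell$. In a given step of the clustering, $v$ is assigned to $u$ exactly when both are unassigned, they are within distance $d$, and $u$ is the node drawn. The conditional probability of this event is symmetric in $u$ and $v$. Hence $\Pr(c(v)=u)=\Pr(c(u)=v)$, and so $\sum_v\Pr(c(v)=u)=1$ for each $u\in S_\ell$. It follows that
\begin{equation}\label{e:center}
\E\sum_{v\in S_\ell}\Delta_{c(v)}=\E\sum_{v\in S_\ell}\Delta_v\le Cn\epsilon_\ell .
\end{equation}

\smallskip
\noindent\emph{The loss of a phase.}
By \eqref{e:cheap}, one pass along $Q_v$ costs at most $2(\Delta_v+\Delta_{c(v)})$. Consider a cluster of size $k$ with center $u$. Its best arm has gap at most $\Delta_u$. By Lemma~\ref{l:moss}, its run of MOSS costs at most $C(k2^\ell+k4^\ell\Delta_u)$ in expectation. By \eqref{e:center}, all these runs together cost at most $Cn2^\ell$.

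By \eqref{e:avg} and \eqref{e:center}, the path pulls in the estimation step cost at most $Ch_\ell n2^\ell$. The remaining pulls number at most $(2+h_\ell)|\bar w|$ in expectation, and each costs at most one. With \eqref{e:size}, the expected loss of phase $\ell$ is at most $Ch_\ell(n2^\ell+\kappa4^\ell)$.

Finally, $1/\epsilon\le2^L\le2/\epsilon$. The regret is thus at most
\[
C\sum_{\ell=1}^L(L-\ell+1)(n2^\ell+\kappa4^\ell)+CT\epsilon_L
\le C\Big(\frac n\epsilon+\frac\kappa{\epsilon^2}+\epsilon T\Big)\le C\epsilon T .
\]
\qed
\end{proof}

Propositions~\ref{p:lower} and~\ref{p:upper} together prove Theorem~\ref{t:main}.

The learner does not have to compute $\kappa_d$, which is a maximum over exponentially many sets. It can start from the guess $\hat\kappa=n^{3/2}T^{-1/2}$, and restart with twice the guess whenever a set of centers has $\rho(I)>\hat\kappa$. The proof above bounds the loss of each attempt by $C(\hat\kappa T^2)^{1/3}$. These bounds grow geometrically, and no attempt with $\hat\kappa\ge\kappa_d$ is abandoned, so the total has the same order as before. Finding a design for a given $I$ is a convex program, because $1/R_w(u,v)$ is concave in $w$.

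\section{Examples}\label{s:examples}

The $T^{2/3}$ term vanishes exactly when no two nodes are $d$-separated. Thus the average regret grows as $\sqrt T$ if and only if $G$ is complete. The weak regret grows as $\sqrt T$ if and only if $G$ has diameter at most two.

Otherwise, let $\alpha_d\ge2$ be the largest size of a $d$-separated set. Then
\[
\alpha_d/2\le\kappa_d\le25\alpha_d^2 .
\]
For the upper bound, note that every node is within distance $d$ of a maximal $d$-separated set $I$. Hence $I$ lies in a connected subgraph with $k\le(2d+1)|I|$ edges, and weight $k$ on each of them suffices. Table~\ref{t:examples} shows that both ends of this range occur, as do intermediate values. In particular, the independence number alone does not determine the regret.

\begin{table}[h]
\centering
\caption{The order of $\kappa_d$ for large $n$.}\label{t:examples}
\begin{tabular}{l@{\qquad}c@{\qquad}c}
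\hline
Topology & $\kappa_1$ (average) & $\kappa_2$ (weak)\\
\hline
Complete graph & $0$ & $0$\\
Two equal cliques joined by an edge & $1$ & $1$\\
Star & $n$ & $0$\\
Complete binary tree & $n$ & $n$\\
Square torus, side divisible by 3 & $n\log n$ & $n\log n$\\
Line & $n^2$ & $n^2$\\
\hline
\end{tabular}
\end{table}

On the star, constant weights match the lower bound $\alpha_1/2$. On the binary tree, weights proportional to $(3/2)^h$ at height $h$ give bounded resistances with total weight $O(n)$. On the line, the two ends have $\rho=(n-1)^2$ by the Cauchy--Schwarz inequality.

On the torus, unit weights give resistances at most $C\log n$, and at least $c\log n$ between far-apart nodes. This yields the upper bound. For the lower bound take the sublattice of spacing three. By concavity, averaging a feasible design over the translations of this sublattice keeps it feasible. It also makes every weight at most $9|w|/n$, which forces $|w|\ge cn\log n$.

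\section{Extensions}\label{s:ext}

We first remove the assumption that the mean observation is linear in the difference. Suppose that pulling $e$ returns $+1$ with probability $F(\nabla_er)$ and $-1$ otherwise. The \emph{link} $F:[-1,1]\to(0,1)$ is known and real analytic, with $F'>0$ and $F(-x)=1-F(x)$. The Bradley--Terry and Thurstone models are of this form.

\begin{proposition}\label{p:link}
Theorem~\ref{t:main} holds for every such link, with constants that depend only on $F$.
\end{proposition}
\begin{proof}
Lemma~\ref{l:change} holds with $\|r'-r\|_w$ multiplied by a constant depending on $F$. So the lower bound carries over after adjusting constants.

For the upper bound we use a theorem of Nacu and Peres \cite{np05}. It states that if $g$ is real analytic on a closed interval $J\subset(0,1)$ and takes values in $(0,1)$, then a coin of bias $g(p)$ can be simulated exactly from a coin of unknown bias $p\in J$. The number of tosses has exponential tails, uniformly in $p$. Take $g(p)=\frac12+\frac14F^{-1}(p)$ on $J=[F(-1),F(1)]$. A bounded expected number of pulls of $e$, which we may take to be at least one, then produces a $\pm1$ variable with mean $\nabla_e(r/2)$. Run Algorithm~\ref{a:regret} on these simulated observations. The expected loss of each simulated round is multiplied by at most a constant. \qed
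\end{proof}

Next, return to the linear model and let the rewards change over time. An adversary fixes $r_1,\ldots,r_T\in[0,1]^V$ in advance, and pulling $e$ in round $t$ returns a value in $[-1,1]$ with mean $\nabla_er_t$. The action $(i,j)$ earns $\frac12(r_t(i)+r_t(j))$ if $d=1$, and $\max\{r_t(i),r_t(j)\}$ if $d=2$. Regret is measured against the best fixed node. Constant sequences show that Proposition~\ref{p:lower} still applies, and it is nearly tight.

\begin{proposition}\label{p:adv}
The adversarial minimax regret is at most
\[
C\big(\sqrt{nT}+(\kappa_dT^2\log n)^{1/3}\big).
\]
\end{proposition}
\begin{proof}
We follow the information-ratio method of \cite{rv16}, in the form with general potentials given in \cite{ls19}. Assume $\kappa\log n<T$, since otherwise the bound is trivial. Round each observation randomly to $\pm1$, preserving its mean. There are then finitely many deterministic learners. By the minimax theorem, it suffices to bound the Bayesian regret for each finitely supported prior on reward sequences.

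Let $i^*$ be the best node in hindsight. Fix a round $t$ and condition on the history. Write
\[
p_i=\Pr(i^*=i),\quad \theta=\E r_t,\quad f_i=\E[r_t\mid i^*=i]-\theta,\quad X=\sum_ip_if_i(i),
\]
with $f_i=0$ when $p_i=0$. Define $\Delta$ and $\lambda_d$ from the vector $\theta$. The expected regret of an action $e$ in this round is at most
\begin{equation}\label{e:inst}
X-\sum_ip_i\Delta_i+\lambda_d(e),
\end{equation}
where for $d=2$ we used Jensen's inequality.

We track the concave potentials $\Phi(p)=\sum_i\sqrt{p_i}\le\sqrt n$ and $H(p)=-\sum_ip_i\log p_i\le\log n$. Neither increases in expectation. When an edge $e$ is pulled, the law of the observation given $i^*=i$ is at total variation distance $|\nabla_ef_i|/2$ from its unconditional law. By Bayes' rule, the expected decrease of $\Phi$ is $\sum_i\sqrt{p_i}(1-\beta_i)$, where $\beta_i$ is the Hellinger affinity of these two laws. The expected decrease of $H$ is the mutual information. The standard comparisons with total variation show that the two decreases are at least
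\begin{equation}\label{e:drop}
\tfrac18\sum_i\sqrt{p_i}\,(\nabla_ef_i)^2
\qquad\text{and}\qquad
\tfrac12\sum_ip_i(\nabla_ef_i)^2 .
\end{equation}
Let $A_t$ and $B_t$ denote the conditional expected decreases of $\Phi$ and $H$ under the following rule.

Cluster $V$ as in Algorithm~\ref{a:regret}, but always choose as the next center an unassigned node with the smallest $\Delta$. Then $\Delta_{c(i)}\le\Delta_i$, and the first center $o$ has $\Delta_o=0$. Since $\sum_ip_if_i=0$, we can write $X=X_1+X_2$ with
\[
X_1=\sum_ip_i\big(f_i(i)-f_i(c(i))\big),\qquad
X_2=\sum_ip_i\big(f_i(c(i))-f_i(o)\big).
\]
If $X\le0$, play the loop at $o$. By \eqref{e:inst} the regret is nonpositive.

If $X>0$ and $X_1\ge X/2$, draw $i$ from $p$ and pull a uniformly random edge of $Q_i$, or the loop at $i$ if $Q_i$ is empty. By \eqref{e:cheap} and \eqref{e:inst}, the regret is at most $X$. The path has at most two edges, so \eqref{e:drop} and the Cauchy--Schwarz inequality give
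\[
A_t\ge\frac1{32}\sum_ip_i^{3/2}\big(f_i(i)-f_i(c(i))\big)^2\ge\frac{X_1^2}{32\sqrt n}.
\]

In the remaining case $X_2>X/2>0$, so there are at least two centers. Let $w$ attain $\rho(I)\le\kappa$, and put $\gamma=(\kappa\log n/T)^{1/3}$. With probability $\gamma$ pull an edge drawn from $w/|w|$, and otherwise play the loop at $o$. The regret is at most $X+\gamma$. Since $R_w(c(i),o)\le1$,
\[
B_t\ge\frac{\gamma}{2\kappa}\sum_ip_i\|f_i\|_w^2\ge\frac{\gamma X_2^2}{2\kappa}.
\]

We have $\E\sum_tA_t\le\sqrt n$ and $\E\sum_tB_t\le\log n$. Summing over rounds with the Cauchy--Schwarz inequality bounds the regret by
\[
C\sqrt{nT}+\gamma T+C\sqrt{\kappa T\log n/\gamma}\,,
\]
where the last two terms are absent if $\kappa=0$. This is the claimed bound. \qed
\end{proof}

\section{Discussion}\label{s:disc}

For stochastic rewards, the effect of the topology on minimax regret is captured by one number, $\kappa_d$. Comparisons between nearby good nodes account for $\sqrt{nT}$, as in an ordinary bandit. Comparisons between separated good nodes have to pass through the rest of the graph, and they account for $(\kappa_dT^2)^{1/3}$.

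Several questions remain. First, our adversarial bounds differ by a factor $(\log n)^{1/3}$. Algorithm~\ref{a:select} relies on old samples staying valid, and we do not know whether the factor can be removed when rewards change. Second, average regret as defined here lets the learner show a single node. If loops are forbidden and the comparator is the best edge, then some edge can be poor even though both of its endpoints belong to optimal edges. Property \eqref{e:cheap} has no direct analogue in that case, and our theorem does not cover it. Third, comparisons of more than two nodes and edge-dependent prices, both raised in \cite{dgm11}, remain open for regret. Fourth, we do not know how well $\kappa_d$ itself can be approximated in polynomial time, although the learner does not need its value.

\begin{thebibliography}{99}

\bibitem{acn08}
Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent information: ranking and clustering. J.~ACM 55(5) (2008)

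\bibitem{akj14}
Ailon, N., Karnin, Z., Joachims, T.: Reducing dueling bandits to cardinal bandits. In: ICML (2014)

\bibitem{acdk15}
Alon, N., Cesa-Bianchi, N., Dekel, O., Koren, T.: Online learning with feedback graphs: beyond bandits. In: COLT (2015)

\bibitem{ab09}
Audibert, J.-Y., Bubeck, S.: Minimax policies for adversarial and stochastic bandits. In: COLT (2009)

\bibitem{bfprs14}
Bart\'ok, G., Foster, D.P., P\'al, D., Rakhlin, A., Szepesv\'ari, C.: Partial monitoring---classification, regret bounds, and algorithms. Math. Oper. Res. 39(4) (2014)

\bibitem{bss12}
Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. 41(6) (2012)

\bibitem{dgm11}
Di Castro, D., Gentile, C., Mannor, S.: Bandits with an edge. arXiv:1109.2296 (2011)

\bibitem{emm06}
Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7 (2006)

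\bibitem{fgh23}
Foster, D.J., Golowich, N., Han, Y.: Tight guarantees for interactive decision making with the decision-estimation coefficient. In: COLT (2023)

\bibitem{guc15}
Gajane, P., Urvoy, T., Cl\'erot, F.: A relative exponential weighing algorithm for adversarial utility-based dueling bandits. In: ICML (2015)

\bibitem{gbs08}
Ghosh, A., Boyd, S., Saberi, A.: Minimizing effective resistance of a graph. SIAM Review 50(1) (2008)

\bibitem{g08}
Giles, M.B.: Multilevel Monte Carlo path simulation. Oper. Res. 56(3) (2008)

\bibitem{hos19}
Hendrickx, J.M., Olshevsky, A., Saligrama, V.: Graph resistance and learning from pairwise comparisons. In: ICML (2019), arXiv:1902.00141

\bibitem{kjkj20}
Katz-Samuels, J., Jain, L., Karnin, Z., Jamieson, K.: An empirical process approach to the union bound: practical algorithms for combinatorial and linear bandits. In: NeurIPS (2020)

\bibitem{klk23}
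Kirschner, J., Lattimore, T., Krause, A.: Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. JMLR 24 (2023)

\bibitem{ls19}
Lattimore, T., Szepesv\'ari, C.: An information-theoretic approach to minimax regret in partial monitoring. In: COLT (2019)

\bibitem{lp16}
Lyons, R., Peres, Y.: Probability on Trees and Networks. Cambridge University Press (2016)

\bibitem{mxj26}
Maiti, A., Xu, Y., Jamieson, K.: On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663 (2026)

\bibitem{np05}
Nacu, \c{S}., Peres, Y.: Fast simulation of new coins from old. Ann. Appl. Probab. 15(1A) (2005)

\bibitem{rv16}
Russo, D., Van Roy, B.: An information-theoretic analysis of Thompson sampling. JMLR 17 (2016)

\bibitem{sbbprw16}
Shah, N.B., Balakrishnan, S., Bradley, J., Parekh, A., Ramchandran, K., Wainwright, M.J.: Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. JMLR 17 (2016), arXiv:1505.01462

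\bibitem{v18}
Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

\bibitem{ybkj12}
Yue, Y., Broder, J., Kleinberg, R., Joachims, T.: The $K$-armed dueling bandits problem. J. Comput. Syst. Sci. 78(5) (2012)

\end{thebibliography}

\end{document}
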